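\documentclass[11pt, a4paper]{article}
\usepackage{amsthm, amsmath, amssymb, enumerate}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\ab}{\mathrm{ab}}
\newcommand{\cab}{\mathrm{cab}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}

\title{Brooks' Theorem Holds Asymptotically for the\\ Antibandwidth of Bounded-Degree Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cyclic antibandwidth problem asks for an arrangement of the $n$ vertices of a graph
around a circle that keeps adjacent vertices as far apart as possible.
As a tool for proving hardness of network pricing, Joret ({\it Networks}, Vol.~57(2), 117--120, 2011)
showed that large graphs of maximum degree $\Delta$ can be arranged on a line with adjacent
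vertices at distance at least $n/(4\Delta(\Delta+1))$.
The P\'osa--Seymour conjecture predicts distance $\lfloor n/(\Delta+1)\rfloor$, even on a circle.
We prove that, for every fixed $\Delta\ge 3$, distance $(1-o(1))\,n/\Delta$ can be achieved on a circle
unless the graph contains $K_{\Delta+1}$. The constant $1/\Delta$ is best possible.
In particular, for $\Delta\geq 3$ the conjectured bound holds for all connected graphs that are large enough
in terms of $\Delta$.
\end{abstract}

\section{Introduction}

We study how far apart the two ends of every edge can be kept when the vertices of a graph
are listed along a line or around a circle.
Write $\|a\|_N$ for the distance from $a$ to the nearest multiple of $N$.
The circular version is the {\it cyclic antibandwidth} problem:

\begin{center}
\begin{tabular}{rl}
{\bf INSTANCE:} & an undirected graph $G=(V,E)$ with $n$ vertices and $E\neq\emptyset$\\[3pt]
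{\bf SOLUTION:} & an {\it ordering} of $V$, that is, a bijection $\ell:V\to\{1,\dots,n\}$\\[3pt]
{\bf OBJECTIVE:} & maximize the {\it cyclic separation} $\min_{uv\in E}\|\ell(u)-\ell(v)\|_n$
\end{tabular}
\end{center}

We denote the optimum by $\cab(G)$. Maximizing the {\it separation}
$\min_{uv\in E}|\ell(u)-\ell(v)|$ instead defines the {\it antibandwidth} $\ab(G)$,
which is at least $\cab(G)$.
Both problems go back to Leung, Vornberger, and Witthoff~\cite{LVW84}.

Two observations link these parameters to extremal graph theory.
First, in an ordering with separation at least $r$, any $r$ consecutive vertices form a stable set.
If $n=qr$, such an ordering thus yields a proper $q$-coloring with classes of equal size.
The ordering is a stronger object, since the intervals that straddle two classes must be stable as well.
Second, $\cab(G)\ge k+1$ holds exactly when the complement of $G$ contains the $k$th power
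of a Hamilton cycle. The P\'osa--Seymour conjecture~\cite{S74} states that every $n$-vertex graph of
minimum degree at least $kn/(k+1)$ contains such a power. Equivalently,
\begin{equation}
\label{eq-seymour}
\cab(G)\ \ge\ \left\lfloor \frac{n}{\Delta+1}\right\rfloor
\end{equation}
for every graph $G$ of maximum degree at most $\Delta$.
Koml\'os, S\'ark\"ozy, and Szemer\'edi~\cite{KSS98} proved the conjecture when $n$ is large in terms of $k$.
Their theorem does not apply when $\Delta$ is fixed, because $k$ is then linear in $n$.

The case of fixed $\Delta$ arises in Joret's proof that Stackelberg network pricing is
$\mathsf{APX}$-hard~\cite{J11}, where conflicting clauses of a formula have to be placed far apart.
He deduced from the Hajnal--Szemer\'edi theorem~\cite{HS70} that an ordering with separation at least
$n/(4\Delta(\Delta+1))$ can be computed in polynomial time.
Better constants follow from general results on graph packing, applied to $G$ and a power of a cycle.
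The theorem of Sauer and Spencer~\cite{SS78} gives $\cab(G)\ge n/(4\Delta)$.
The Bollob\'as--Eldridge--Catlin packing conjecture was recently proved for fixed $\Delta$ and large $n$
by Lin and Yang~\cite{LY26} and, independently, by Kim and Liu (see the account in~\cite{O26}).
It gives about $n/(2\Delta+2)$, half of~\eqref{eq-seymour}.
We know of no better general bound in the literature.

We show that large graphs of bounded degree exceed the bound~\eqref{eq-seymour} by a constant factor,
with the same exception as in Brooks' theorem, and we determine the best factor:

\begin{theorem}
\label{th-main}
For every $\Delta\ge 3$ and $\epsilon>0$ there is an $n_0$ with the following property.
If $G$ has $n\ge n_0$ vertices, maximum degree at most $\Delta$, and no subgraph $K_{\Delta+1}$, then
$G$ has an ordering $\ell$ with
$$
\|\ell(u)-\ell(v)\|_n\ \ge\ (1-\epsilon)\,\frac{n}{\Delta}
$$
for every edge $uv$. For fixed $\Delta$ and $\epsilon$, such an ordering can be computed in polynomial time.
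\end{theorem}

The constant $1/\Delta$ is optimal, even on a line, since a disjoint union of copies of $K_\Delta$
has no stable set larger than $n/\Delta$.
Both hypotheses are needed: a single $K_{\Delta+1}$ forces $\cab(G)\le n/(\Delta+1)$,
and a disjoint union of $5$-cycles has $\ab(G)\le 2n/5$.
The factor $1-\epsilon$ cannot simply be dropped either. For odd $\Delta$, the disjoint union of
$K_{\Delta,\Delta}$ and copies of $K_\Delta$ has no proper $\Delta$-coloring with classes of equal size.

Copies of $K_{\Delta+1}$ are whole components and are easy to put back.
This leads to an asymptotically sharp form of Joret's lemma, and to the exact bound~\eqref{eq-seymour}
unless almost every vertex lies in such a component.

\begin{corollary}
\label{cor-cliques}
Let $\Delta\ge 3$, let $G$ be an $n$-vertex graph of maximum degree at most $\Delta$, and let $t$ be the
number of its components isomorphic to $K_{\Delta+1}$.
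\begin{enumerate}[(a)]
\item If $\epsilon>0$ and $n$ is large enough in terms of $\Delta$ and $\epsilon$, then
$\ab(G)\ge(1-\epsilon)(n-t)/\Delta$. If $t\ge1$, then $\ab(G)\le (n-t)/\Delta$.
\item There is a constant $C$, depending only on $\Delta$, such that~\eqref{eq-seymour} holds whenever
at least $C$ vertices lie outside these $t$ components. In all cases $\cab(G)\ge n/(\Delta+1)-C$.
\end{enumerate}
\end{corollary}

Our constants $n_0$ and $C$ are very large, and we do not settle~\eqref{eq-seymour} for the remaining graphs.

Several other lines of work are related to ours.
The Brooks-type counterpart of the Hajnal--Szemer\'edi theorem is the conjecture of
Chen, Lih, and Wu~\cite{CLW94} on equitable $\Delta$-colorings.
Theorem~\ref{th-main} is an asymptotic analogue of that statement for powers of Hamilton cycles.
For the history of the case $k=2$ of the P\'osa--Seymour conjecture, see
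Ch\^au, DeBiasio, and Kierstead~\cite{CDK11}.
The hardness result of~\cite{J11} was strengthened to a factor $2-\epsilon$ by
Briest, Chalermsook, Khanna, Laekhanukit, and Nanongkai~\cite{BCKLN10}; we do not pursue pricing here.

The proof works with circular colorings, introduced by Vince~\cite{V88}, and borrows three ideas.
Exchanging a vertex with the only neighbor that blocks a color is central to the work of
Kierstead and Kostochka~\cite{KK08} and of Bernshteyn and Conley~\cite{BC21} on equitable colorings.
Local algorithms built from short augmentations appear in Nguyen and Onak~\cite{NO08} and in
Elek and Lippner~\cite{EL10}.
Finally, Lemma~\ref{lem-complete} below is a variant of the local Brooks theorem of
Panconesi and Srinivasan~\cite{PS95}, and its growth argument follows
Ghaffari, Hirvonen, Kuhn, and Maus~\cite{GHKM21}.
The main new steps are Lemmas~\ref{lem-exchange} and~\ref{lem-improvable}.

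\section{The Proof}

From now on $\Delta\ge3$, and $G=(V,E)$ is an $n$-vertex graph of maximum degree at most $\Delta$.
Except in the proof of Corollary~\ref{cor-cliques}, $G$ contains no $K_{\Delta+1}$.
We write $B(v,r)$ for the set of vertices at distance at most $r$ from $v$, so that
$|B(v,r)|\le\Delta^{r+1}$. In running times, all parameters other than $G$ are fixed.

We will spread almost all vertices evenly over a circle, keeping neighbors at least a
$1/\Delta$ fraction of the circumference apart. The few remaining vertices will be handled by
the following lemma on ordinary colorings.

\begin{lemma}
\label{lem-complete}
Let $c_0$ be a proper $\Delta$-coloring of all but $h$ vertices of $G$.
In polynomial time one can find a set $Z$ of at most $38\sqrt{hn}$ vertices, containing all uncolored
vertices, and a proper $\Delta$-coloring of $G$ that agrees with $c_0$ outside $Z$.
\end{lemma}

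A {\sl Gallai tree} is a connected graph in which every block is a complete graph or an odd cycle.
We use the list version of Brooks' theorem.

\begin{theorem}[Borodin~\cite{B79}; Erd\H{o}s, Rubin, and Taylor~\cite{ERT80}]
\label{th-list}
Let $H$ be a connected graph in which every vertex $u$ has a list of at least $\deg_H(u)$ colors.
If $H$ is not a Gallai tree, or if some vertex $u$ has more than $\deg_H(u)$ colors in its list,
then $H$ can be properly colored from the lists.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem-complete}]
Consider a proper partial $\Delta$-coloring with $j\ge1$ uncolored vertices.
Call a set $Y\subseteq V$ {\sl flexible} if $G[Y]$ is connected, $Y$ contains an uncolored vertex, and
either $G[Y]$ is not a Gallai tree or some vertex of $Y$ has fewer than $\Delta$ neighbors that are
colored or in $Y$.
Given such a set, erase the colors on $Y$ and give each $u\in Y$ the list of colors that do not appear on its
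neighbors outside $Y$. By Theorem~\ref{th-list} all of $Y$ can be colored, which decreases $j$.

Let $r$ be the least positive even integer with $2^{r/2}>n/j$.
We show that there is a flexible set of size at most $3r+1$.
If two uncolored vertices are at distance at most $2r$, take a shortest path between them and omit its last
vertex. Otherwise the balls of radius $r$ around the uncolored vertices are disjoint, so some uncolored
vertex $v$ satisfies
\begin{equation}
\label{eq-small-ball}
|B(v,r)|\le n/j<2^{r/2}.
\end{equation}
Fix a breadth-first search tree of $G[B(v,r)]$ rooted at $v$, and let the {\sl level} of a vertex be its
distance from $v$. A union of at most three tree paths starting at $v$ has at most $3r+1$ vertices.
Suppose that no such union is flexible. Then each of them induces a Gallai tree,
and every vertex of $B(v,r)$ has degree $\Delta$ in $G$.

For a non-tree edge $e$ of $G[B(v,r)]$, let $C(e)$ be the cycle that $e$ closes in the tree.
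A {\sl peer} of $u$ is a neighbor of $u$ on the same level. If $a$ is a peer of $u$, then $C(ua)$ contains
the edge from $u$ to its parent.
Note also that if two distinct cycles of a Gallai tree share an edge, then all their vertices are pairwise adjacent.
We derive three facts.

\begin{enumerate}[(i)]
\item {\sl A vertex $u$ on a level from $1$ to $r$ has no neighbor on the previous level other than its parent.}
If $a$ were another one, then $C(ua)$ would be an even cycle containing $u$ and a vertex at least two levels
closer to $v$. These two vertices are not adjacent, so the cycle cannot lie in a block of a Gallai tree.

\item {\sl A vertex $u$ on a level from $1$ to $r-1$ has a child.}
Otherwise, by (i), it has $\Delta-1\ge2$ peers. For any two of them, $a$ and $a'$, the cycles $C(ua)$ and
$C(ua')$ share an edge, and their vertices lie on the tree paths to $u$, $a$, and $a'$.
Hence $a$, $a'$, and the parent of $u$ are pairwise adjacent. So $u$ and its neighbors form a $K_{\Delta+1}$,
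a contradiction.

\item {\sl A vertex $u$ on a level from $0$ to $r-2$ has at least two grandchildren.}
By (ii), this is clear if $u$ has at least two children, as $v$ does.
Otherwise $u\neq v$ has a single child $u'$, and hence has a peer $a$.
If $u'$ had a peer $a'$, then $C(u'a')$ and $C(ua)$ would share the edge from $u$ to its parent.
Their vertices lie on the tree paths to $u'$, $a'$, and $a$, so $u'$ would be adjacent to the parent of $u$.
This is impossible. Thus $u'$ has no peer, and so it has $\Delta-1\ge2$ children.
\end{enumerate}

By (iii), level $r$ has at least $2^{r/2}$ vertices, contrary to~\eqref{eq-small-ball}.
Hence there is a flexible set of size at most
$$
3r+1\ \le\ 7+6\log_2(n/j)\ \le\ 19\sqrt{n/j}.
$$
It is found among polynomially many candidates, and it has only $\Delta^{O(\log n)}$ colorings to try.
Repeat until every vertex is colored, and let $Z$ be the union of the flexible sets used.
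Then $|Z|\le\sum_{j=1}^{h}19\sqrt{n/j}\le38\sqrt{hn}$.
\end{proof}

Next we set up the circle. Fix an integer $s\ge2$ and let $N:=\Delta s$.
A {\sl placement} is a map $x$ from a subset of $V$ to $\Z_N$ such that
$$
\|x(u)-x(v)\|_N\ge s
$$
for every edge $uv$ with both ends in that subset. The vertices of the subset are {\sl placed},
and the others are {\sl holes}.
The {\sl phase} of a point of $\Z_N$ is its residue modulo $s$, so there are $\Delta$ points of each phase.
The phase of a placed vertex $u$ is that of $x(u)$. We say that $u$ {\sl blocks} the point $p$
if $\|x(u)-p\|_N<s$.

One neighbor blocks almost a $2/\Delta$ fraction of the circle, so a placement cannot be extended greedily.
We use exchanges instead.
A {\sl move} at a hole $v$ places $v$ at a point blocked by at most one neighbor of $v$.
If there is such a neighbor, it is {\sl evicted} and becomes a hole. If there is none, the move is a {\sl gain}.
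A move produces a placement and never increases the number of holes, and a gain decreases this number.

\begin{lemma}
\label{lem-exchange}
Let $v$ be a hole of a placement $x$, and let $\theta$ be a phase. At least one of the following holds:
\begin{enumerate}[(a)]
\item some gain places $v$ at a point of phase $\theta$;
\item some move places $v$ at a point of phase $\theta$ and evicts a vertex whose phase is not $\theta$;
\item all neighbors of $v$ are placed, and every neighbor $w$ of phase $\theta$ can be evicted by a move
that places $v$ at $x(w)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A neighbor of phase $\theta$ blocks exactly one point of phase $\theta$, namely its own.
Every other placed neighbor blocks exactly two.
Let each placed neighbor of $v$ divide one unit of charge equally among the points of phase $\theta$ that it blocks.

If (a) and (b) fail, then each of these $\Delta$ points is blocked by a neighbor of phase $\theta$
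or by at least two other neighbors. So each of them receives at least one unit.
The total charge is at most $\Delta$. Hence $v$ has $\Delta$ placed neighbors, and each point receives
exactly one unit. In particular, a neighbor $w$ of phase $\theta$ is the only neighbor of $v$ that blocks $x(w)$.
\end{proof}

Two placements {\sl agree} at a vertex if both put it at the same point or both leave it as a hole.
A vertex $v$ is {\sl $\rho$-improvable} for $x$ if some placement with fewer holes agrees with $x$
outside $B(v,\rho)$. This property depends only on the restriction of $x$ to $B(v,\rho+1)$.

\begin{lemma}
\label{lem-improvable}
For every $\delta>0$ there are an integer $\rho$ and a real $\gamma>0$, depending only on $\Delta$, $s$, and $\delta$,
such that every placement with at least $\delta n$ holes has at least $\gamma n$ vertices that are $\rho$-improvable.
\end{lemma}

\begin{proof}
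A move at $v$ inspects and changes only $B(v,1)$. Moves at holes that are pairwise at distance at least $3$
can therefore be made in any order, with the same result. Such a set of moves is a {\sl round}.

\begin{claim}
\label{claim-local}
If a sequence of at most $T$ rounds starts from $x$ and contains a gain at $v$, then $v$ is $2T$-improvable for $x$.
\end{claim}

\begin{proof}
Say that the gain belongs to round $J$. Start again from $x$, and for $j=1,\dots,J$ make only those moves of
round $j$ that are at vertices of $B(v,2(J-j))$.

We check by induction that, just before round $j$, the new run agrees with the original one on $B(v,2(J-j)+1)$.
This is clear for $j=1$. If it holds for $j$, then the retained moves of round $j$ are valid and have the same
effect as in the original run. They include every move of that round that changes a vertex of $B(v,2(J-j)-1)$,
which gives the statement for $j+1$.

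So the new run ends with a gain at $v$. None of its moves increases the number of holes, and none changes
a vertex outside $B(v,2T)$.
\end{proof}

\begin{claim}
\label{claim-paths}
For every integer $m\ge1$ and every $\alpha>0$ there are $T$ and $\beta>0$, depending only on
$\Delta$, $s$, $m$, and $\alpha$, with the following property.
Suppose that $G$ has at least $\alpha n$ vertex-disjoint paths, each with at most $m$ edges and each joining two
distinct holes of $x$. Then some sequence of at most $T$ rounds starting from $x$ contains at least $\beta n$ gains.
\end{claim}

\begin{proof}
We use induction on $m$. The argument below also covers the base case $m=1$.
Let the path $P_i$ have ends $v_i$ and $z_i$, and let $w_i$ be the neighbor of $v_i$ on $P_i$.
There is a phase $\theta$ such that, for at least $\alpha n/s$ indices $i$, the vertex $w_i$ is a hole or has
phase $\theta$. Keep only these indices, and let $k\ge\alpha n/s$ be their number.

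For each $i$ we run a process that maintains a stack of vertices. Initially the stack is $(w_i,v_i)$,
with $v_i$ on top. The processes that are still running satisfy the following invariant:
\begin{quote}
The stacks are vertex-disjoint paths of $G$, each with at least two vertices.
The top of each stack is a hole, its bottom $w_i$ is still in its initial state,
and all its other entries are placed and have phase $\theta$.
\end{quote}
In one {\sl step}, a process applies Lemma~\ref{lem-exchange} to the phase $\theta$ and the top $u$ of its stack,
and acts on the first alternative that holds.
\begin{enumerate}[(a)]
\item It makes the gain and stops.
\item It makes the move and pushes the evicted vertex on its stack.
\item Let $w$ be the entry just below $u$. It is a neighbor of $u$, so it is placed, and by the invariant it has
phase $\theta$. The process places $u$ at $x(w)$, evicting $w$, and pops $u$. If $w=w_i$, it stops.
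\end{enumerate}
Every stack entry is a hole or has phase $\theta$, so the vertex evicted in (b) was on no stack.
The vertex evicted in (c) is on the process's own stack. Hence the invariant is preserved.

Moves are made only at tops of running processes, and a vertex can become a new top only by being evicted.
So a hole that is not such a top remains a hole. This applies to every $z_i$. It also applies to $w_i$ once
process $i$ has stopped in case (c).

Every step places a vertex at a point of phase $\theta$. The number of placed vertices of other phases
therefore never increases, and each push decreases it. So there are at most $n$ pushes altogether.
A process with $p$ pushes makes at most $2p+1$ steps. Thus the total number of steps is at most $2n+k\le3n$.

We schedule the steps in rounds. In each round, choose a maximal set of running processes whose tops are
pairwise at distance at least $3$, and let each of them make one step. A ball of radius $2$ has at most
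$\Delta^2+1$ vertices. So, as long as at least $k/2$ processes are running, a round has at least
$k/(2\Delta^2+2)$ steps. Hence more than $k/2$ processes have stopped after at most
$$
\frac{3n\,(2\Delta^2+2)}{k}\ \le\ \frac{6(\Delta^2+1)s}{\alpha}
$$
rounds. At this point we abandon the others.

If at least $k/4$ processes stopped in case (a), we have made at least $\alpha n/(4s)$ gains and are done.
Otherwise at least $k/4$ stopped in case (c). For each of these, $w_i$ was placed initially, so $w_i\neq z_i$.
In particular, this cannot happen if $m=1$.
The corresponding paths $P_i-v_i$ are disjoint, have at most $m-1$ edges, and join the holes $w_i$ and $z_i$
of the current placement. We continue with the rounds given by the induction hypothesis for $m-1$ and $\alpha/(4s)$.
\end{proof}

Now let $x$ have at least $\delta n$ holes, and put $m:=\lceil4/\delta\rceil$.
Call a component of $G$ {\sl small} if it has at most $m$ vertices.
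By Brooks' theorem~\cite{B41} (or by Lemma~\ref{lem-complete}), every component of $G$ is $\Delta$-colorable.
It can thus be placed entirely on the points $0,s,\dots,(\Delta-1)s$.
Hence every hole in a small component is $m$-improvable, and we are done if there are at least $\delta n/2$ such holes.

Otherwise, at least $\delta n/2$ holes lie in components that are not small. The ball of radius $m$ around
any of them has more than $m$ vertices. So at most $n/m\le\delta n/4$ of them have no other hole within
distance $2m$, and at least $\delta n/4$ holes do have another hole within distance $2m$.

Take a maximal family of disjoint paths, each with at most $2m$ edges and each joining two distinct holes.
By maximality, each of the latter holes is within distance $4m$ of the first vertex of some path in the family.
The family therefore has at least $\alpha n$ members, where $\alpha:=\delta/(4\Delta^{4m+1})$.

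Let $T$ and $\beta$ be given by Claim~\ref{claim-paths} for $2m$ and $\alpha$.
We obtain at least $\beta n$ gains in at most $T$ rounds, and they occur at no fewer than $\beta n/T$ distinct vertices.
These vertices are $2T$-improvable for $x$ by Claim~\ref{claim-local}.
The lemma thus holds with $\rho:=\max\{m,2T\}$ and $\gamma:=\min\{\delta/2,\beta/T\}$.
\end{proof}

The rounds in this proof pile vertices up on a few phases, but they serve only to certify that local
improvements exist. Choosing among these improvements at random treats all points of the circle alike.

\begin{lemma}
\label{lem-even}
Let $\delta>0$, and let $n$ be large enough in terms of $\Delta$, $s$, and $\delta$.
In polynomial time one can find a placement that puts at least $(1-\delta)n/N$ vertices on every point of $\Z_N$.
\end{lemma}

\begin{proof}
Let $\rho$ and $\gamma$ be given by Lemma~\ref{lem-improvable} for $\delta/2$, and let $b:=\Delta^{2\rho+2}$.
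Greedily partition $V$ into $b$ classes so that any two vertices of a class are at distance more than $2\rho+1$.

Start from the placement in which every vertex is a hole. A {\sl pass} treats the classes one after the other.
When a class is treated, each $\rho$-improvable vertex $v$ of the class makes an {\sl improvement}.
That is, among all ways of changing the placement inside $B(v,\rho)$ that give a placement with fewer holes,
it picks one uniformly at random. For distinct $v$ and $v'$ in one class, $B(v,\rho+1)$ and $B(v',\rho)$ are disjoint,
so their improvements do not interfere.

Suppose that a pass starts with at least $\delta n/2$ holes. Then at least $\gamma n$ vertices are
$\rho$-improvable at its start. Such a vertex $v$ makes an improvement when its turn comes, unless the placement
has changed on $B(v,\rho+1)$ earlier in the pass. In both cases some vertex of $B(v,2\rho+1)$ makes an improvement
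during the pass. So the pass removes at least $\gamma n/b$ holes.
After $\lceil b/\gamma\rceil$ passes there are therefore fewer than $\delta n/2$ holes, whatever the random choices.

Let $X_p$ be the number of vertices on the point $p$ at that time.
Adding a constant to all positions maps placements to placements with the same holes, and maps improvements to
improvements. It also fixes the initial placement. By induction, it preserves the distribution of the placement
at every stage. Hence all the $X_p$ have the same expectation $\mu$, and
$$
\mu\ \ge\ (1-\delta/2)\,n/N.
$$

We realize the random choices by independent {\sl seeds}, one for each vertex $v$ and each pass.
The seed is a uniformly random order on the partial maps from $B(v,\rho)$ to $\Z_N$, and $v$ picks the first map
that gives an improvement. Treating one class carries information over distance at most $2\rho+1$.
So the final state of a vertex depends only on the seeds within distance $D:=(2\rho+1)\,b\,\lceil b/\gamma\rceil$ of it.
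Vertices at distance more than $2D$ have independent final states, and thus
$$
\mathbb{E}\sum_{p\in\Z_N}(X_p-\mu)^2\ \le\ N\Delta^{2D+1}\,n.
$$
For some choice of the seeds, the sum is at most the right-hand side. For large $n$ this gives
$X_p\ge\mu-O(\sqrt n)\ge(1-\delta)n/N$ for every $p$.

Such seeds can be found by the method of conditional expectations.
Indeed, each seed has a bounded number of values, and the sum expands into $O(n^2)$ terms,
each depending on a bounded number of seeds.
\end{proof}

It remains to insert the holes. Near them, we slide the placed vertices down to the points of phase $0$,
where a placement is an ordinary coloring and Lemma~\ref{lem-complete} applies.

\begin{proof}[Proof of Theorem~\ref{th-main}]
We may assume $\epsilon<1$. Let $s:=\lceil4/\epsilon\rceil$ and $N:=\Delta s$, and choose $\delta>0$ with
\begin{equation}
\label{eq-delta}
\delta+38\sqrt{\delta}\,\Delta^{s}N\ \le\ \epsilon/2.
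\end{equation}
Let $x$ be a placement given by Lemma~\ref{lem-even}. It has at most $\delta n$ holes.
Identify $\Z_N$ with $\{0,\dots,N-1\}$, and for every placed vertex $v$ write
$$
x(v)=s\,c_0(v)+\varphi(v),\qquad c_0(v)\in\{0,\dots,\Delta-1\},\quad \varphi(v)\in\{0,\dots,s-1\}.
$$
Then $c_0$ is a proper partial $\Delta$-coloring. Lemma~\ref{lem-complete} gives a set $Z$ of at most
$38\sqrt\delta\,n$ vertices that contains all holes, and a proper coloring $c:V\to\{0,\dots,\Delta-1\}$ that agrees
with $c_0$ outside $Z$. For every $v\in V$, define
$$
g(v):=\begin{cases}0&\text{if } v\in Z,\\ \min\{\varphi(v),\dist(v,Z)\}&\text{otherwise,}\end{cases}
\qquad\qquad y(v):=s\,c(v)+g(v),
$$
where $\dist(v,Z)=\infty$ if no path joins $v$ to $Z$.

\begin{claim}
\label{claim-round}
The map $y:V\to\Z_N$ has the following properties:
\begin{enumerate}[(a)]
\item $\|y(u)-y(v)\|_N\ge s-1$ for every edge $uv$;
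\item every point of $\Z_N$ is the image of at least $(1-\epsilon/2)n/N$ vertices.
\end{enumerate}
\end{claim}

\begin{proof}
Let $uv$ be an edge, and let $d\in\{1,\dots,\Delta-1\}$ be the residue of $c(v)-c(u)$ modulo $\Delta$.
The arc that goes forward from $y(u)$ to $y(v)$ has length $sd+g(v)-g(u)$.
By symmetry between $u$ and $v$, it suffices to show that this is at least $s-1$.
This is clear if $d\ge2$. If $d=1$, we need $g(u)\le g(v)+1$.

If $u$ or $v$ is in $Z$, then $g(u)\le1$, which is enough.
Otherwise $c$ agrees with $c_0$ at both vertices. The forward arc from $x(u)$ to $x(v)$ then has length
$s+\varphi(v)-\varphi(u)$. As $x$ is a placement, $\varphi(u)\le\varphi(v)$.
We also have $\dist(u,Z)\le\dist(v,Z)+1$, and so $g(u)\le g(v)+1$. This proves (a).

For (b), note that $y(v)=x(v)$ whenever $\dist(v,Z)\ge s$. At most $\Delta^s|Z|$ vertices are closer to $Z$.
By~\eqref{eq-delta}, every point is therefore the image of at least
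$$
(1-\delta)\frac nN-38\sqrt\delta\,\Delta^s n\ \ge\ \Big(1-\frac\epsilon2\Big)\frac nN
$$
vertices.
\end{proof}

Let $\ell$ list the vertices by increasing value of $y$, with ties broken arbitrarily.
Consider an edge $uv$. By Claim~\ref{claim-round}(a), each of the two arcs of $\Z_N$ between $y(u)$ and $y(v)$
has at least $s-2$ interior points. All vertices mapped to these points lie between $u$ and $v$ on the
corresponding side of the circular order defined by $\ell$. By Claim~\ref{claim-round}(b),
$$
\|\ell(u)-\ell(v)\|_n\ \ge\ (s-2)\Big(1-\frac\epsilon2\Big)\frac{n}{\Delta s}
\ \ge\ \Big(1-\frac\epsilon2\Big)^2\,\frac n\Delta\ \ge\ (1-\epsilon)\,\frac n\Delta .
$$
Every step of the construction takes polynomial time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-cliques}]
In an ordering with separation $r$, the first vertex of each $K_{\Delta+1}$ has position at most $n-\Delta r$.
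If $t\ge1$, this gives $t\le n-\Delta r$, which is the upper bound in (a).

Let $G'$ be obtained from $G$ by deleting the $t$ cliques, and let $n':=n-(\Delta+1)t$.
Then $G'$ contains no $K_{\Delta+1}$, and $(n-t)/\Delta=t+n'/\Delta$.
Split the deleted vertices into lists $W_0,\dots,W_\Delta$, where the $i$th entry of each list comes from the $i$th clique.
Given an ordering of $G'$ that is cut into consecutive stable sets $I_0,\dots,I_\Delta$, possibly empty, order $G$ as
$$
W_0,\ I_0,\ W_1,\ I_1,\ \dots,\ W_\Delta,\ I_\Delta .
$$
The ends of an edge of $G'$ are now at least $t$ further apart than before, both on the line and on the circle.
The ends of a clique edge are at distance at least $t+\min_{j<\Delta}|I_j|$ on the line, and at least
$t+\min_{j\le\Delta}|I_j|$ on the circle.

We may assume $\epsilon\le1/(2\Delta+2)$, and for (b) we take $\epsilon=1/(2\Delta+2)$.
Let $r:=\lceil(1-\epsilon)n'/\Delta\rceil$. There is a constant $C$, depending on $\Delta$ and $\epsilon$,
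such that for $n'\ge C$ Theorem~\ref{th-main} applies to $G'$ and
$$
\frac{n'}{\Delta+1}\ \le\ r\ \le\ \frac{n'}{\Delta}.
$$

Suppose that $n'\ge C$. Take an ordering of $G'$ in which the ends of every edge are at distance at least $r$ on the circle.
Every interval of at most $r$ vertices is stable.
For (a), cut the ordering into $\Delta$ intervals of $r$ vertices and a last one of $n'-\Delta r\le r$ vertices.
This gives $\ab(G)\ge t+r\ge(1-\epsilon)(n-t)/\Delta$.
For (b), cut it into $\Delta+1$ intervals whose sizes differ by at most $1$. This gives
$\cab(G)\ge t+\lfloor n'/(\Delta+1)\rfloor=\lfloor n/(\Delta+1)\rfloor$.

If $n'<C$, let $I_0,\dots,I_\Delta$ be the classes of any proper $(\Delta+1)$-coloring of $G'$.
Then $\ab(G)\ge\cab(G)\ge t$. Here $t\ge n/(\Delta+1)-C$, and $t\ge(1-\epsilon)(t+n'/\Delta)$ once $n$ is large.
This proves both parts.
\end{proof}

\end{document}
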